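# Average Bellman Error near Optimal Trajectories Certifies Normalized Advantage Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalized advantage functions (NAF) restrict the Q-function to be quadratic in the action. Their known justification for discretized optimal control requires a uniformly small Bellman error on the whole reachable set, whereas learning controls only an average over data. We prove that the quadratic restriction itself closes this gap. Consider a control-affine problem with $C^2$ data, quadratic control cost, a convex compact action set and time step $h$. Let the data density be bounded below on a tube around the optimal trajectories times a ball of actions. Suppose that a quadratic Q-function has a Lipschitz maximum and at least the curvature of the reward. Then its $L^1$ value error near these trajectories is at most $C(h+\mathbb E|\delta|/h^2)$, where $\delta$ is the Bellman error. When this bound is small, a local average of the greedy policy is near-optimal on average over initial states. We assume neither pessimism nor differentiability of the value function. The exponents, though not the constants, are independent of the dimension. The scale $h^2$ is sharp, and for general Q-functions the statement fails even with zero error on the data.

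## 1 Introduction

In reinforcement learning (RL), Q-learning looks for a function that satisfies the Bellman equation on observed transitions and then acts greedily. With continuous actions, the greedy step is itself an optimization problem. The NAF algorithm (Gu et al., 2016) makes it easy by using Q-functions that are quadratic in the action.

Plaksin & Martyanov (2022) asked for which problems this restriction is acceptable. They considered discretized control-affine problems with a continuously differentiable value function. They showed that a suitable quadratic family contains approximate solutions of the Bellman equation, and that such solutions give near-optimal policies. In both results the error is measured in the supremum norm over all reachable states and all actions.

A learning algorithm has access to much less: an average error over a small part of the state space. In general this proves nothing about the learned function. An overestimate made where there are no data propagates into the data region through the maximum in the Bellman equation, and it can do so without producing any Bellman error there. The usual remedies are to assume that the data cover all policies, or to add pessimism.

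We show that NAF needs neither remedy. The results concern problems with $C^2$ data and Q-functions with a Lipschitz maximum. The curvature of the Q-function must be at least that of the reward, as in two variants of NAF proposed by Plaksin & Martyanov, or else the shortfall is added to the loss.

* The average Bellman error on a tube around the optimal trajectories bounds the errors of the value and of the greedy action (Theorem 1). The value function may be nondifferentiable, and the control problem may be nonconcave.
* The same error bounds the average regret of a locally averaged greedy policy in the original continuous-time system (Theorem 2).
* The required accuracy is attainable near almost every initial state, subject to a condition on how the optimal control meets its constraints (Theorem 3).
* The power of the time step in the bound by the mean absolute error is optimal, and no such bound holds for general Q-functions (Theorem 4).

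The mechanism is as follows. To enter a region where the value is correct, an overestimate must advance as a front, at which the learned value bends sharply in a controlled direction. A quadratic function of the action with the required curvature cannot fit this bend, so the front is visible in the loss. The restriction introduced to simplify maximization therefore also protects against extrapolation error.

## 2 Background

In a deterministic finite-horizon RL problem with rewards $\mathcal R_i$ and transitions $x\mapsto x'$, the Bellman error of a sequence of functions $Q_i$ is
$$\delta_i(x,u)=Q_i(x,u)-\mathcal R_i(x,u)-\max_{u'}Q_{i+1}(x',u').$$
Deep Q-learning tries to make $\mathbb E\delta^2$ small, with the expectation taken over a replay buffer. Since transitions are deterministic, $\delta$ can be evaluated exactly on each stored transition.

NAF takes $Q=V-(u-\mu)^TP(u-\mu)$, where $V$, $\mu$ and the positive-definite matrix $P$ depend on the state. Bounded NAF (BNAF) of Plaksin & Martyanov (2022) allows the vertex of the parabola to lie outside the action set. Its reward-based and gradient-based variants (RB-BNAF and GB-BNAF) take $P$ from the reward instead of learning it. We consider these families with exact maximization over the action set.

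## 3 Problem statement

The optimal control problem is to maximize
$$J=\sigma(x(T))-\int_0^Tc(t,x(t),u(t))\,dt,\qquad \dot x=F(t,x,u),\quad x(0)=z,\quad u(t)\in U, \tag{1}$$
where $x\in\mathbb R^n$ and
$$F=f(t,x)+g(t,x)u,\qquad c=q(t,x)+u^Tr(t,x)u .$$
The set $U\subset\mathbb R^m$ is convex and compact and contains a ball $B$. The matrix $r$ is symmetric and $r\succeq r_0I$ with $r_0>0$. The functions $f,g,q,r,\sigma$ are $C^2$ and bounded together with their first and second derivatives. For dynamics of linear growth, boundedness can be arranged by changing the data outside a large ball.

Let $V_*(t,x)$ be the value function. It is Lipschitz, and $\nabla V_*$ denotes its gradient in $x$, which exists almost everywhere. Put
$$H(t,x,p)=\max_{u\in U}\big(p\cdot u-c(t,x,u)\big),\qquad E(t,x,p,u)=H(t,x,p)-p\cdot u+c(t,x,u),$$
and let $\hat u(t,x,p)$ be the maximizer. The function $E_*(t,x,u)=E(t,x,g^T\nabla V_*,u)\ge0$ is the rate at which the action $u$ loses value.

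**Q-functions.** Let $h=T/k$ and $t_i=ih$. Denote by $\mathbb Q_M$ the family of sequences
$$Q_i(x,u)=a_i(x)+b_i(x)\cdot u-u^TP_i(x)u,\qquad i=0,\dots,k-1,$$
with Borel coefficients and positive-definite $P_i$, such that each $V_i(x)=\max_{u\in U}Q_i(x,u)$ is $M$-Lipschitz. Let $\mu_i(x)$ be the maximizer and put $V_k=\sigma$. No continuity of $\mu_i$ or $P_i$ is required. Define the Bellman error, the curvature shortfall and their normalized sum by
$$\begin{aligned}
\delta_i(x,u)&=Q_i(x,u)+hc(t_i,x,u)-V_{i+1}\big(x+hF(t_i,x,u)\big),\\
d_i(x)&=\max\big\{0,\lambda_{\max}\big(hr(t_i,x)-P_i(x)\big)\big\},\qquad s_i=(|\delta_i|+d_i)/h^2 .
\end{aligned} \tag{2}$$
For RB-BNAF and GB-BNAF we have $P_i=hr$, so $d_i=0$.

**Data.** Fix a nonempty compact set $Z$ of initial states. Let $\Gamma(t)$ be the set of positions at time $t$ of all optimal trajectories starting in $Z$, and put
$$G_\rho(t)=\{x:\operatorname{dist}(x,\Gamma(t))<\rho\}.$$
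We write $\mathbb E$ for expectation under a data distribution on triples $(i,x,u)$. Our only coverage assumption is that, for some $\rho,c_0>0$ and all Borel $\varphi\ge0$,
$$\mathbb E\varphi\ge c_0\,h\sum_{i=0}^{k-1}\int_{G_\rho(t_i)}\int_B\varphi_i(x,u)\,du\,dx. \tag{3}$$
The tube can be thin, and $B$ need not contain the optimal actions.

## 4 Error bounds for quadratic Q-functions

Constants below may depend on problem (1), including its dimensions, and on $Z,B,\rho,c_0,M,\lambda$. They do not depend on $h$ or $Q$. We write $a_\pm=\max\{\pm a,0\}$.

**Theorem 1.** Let (3) hold and let $\lambda\ge0$. There exist $\rho_*,h_0,C>0$ such that, for all $h\le h_0$ and $Q\in\mathbb Q_M$, the error
$$\mathcal E(Q)=\max_i\int_{G_{\rho_*}(t_i)}|V_i(x)-V_*(t_i,x)|\,dx+\sum_i\int_{t_i}^{t_{i+1}}\!\!\int_{G_{\rho_*}(t)}E_*(t,x,\mu_i(x))\,dx\,dt$$
satisfies both
$$\mathcal E(Q)\le C\big(h+\mathbb E(s-\lambda)_+\big) \tag{4}$$
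and
$$\mathcal E(Q)\le C\,\frac{1+\mathbb Es^2}{\log^2(1/h)} . \tag{5}$$

An integral loss does not see changes of $\mu_i$ on null sets, so we average the policy before using it. Fix a smooth probability density $\phi$ supported in the unit ball of $\mathbb R^n$. For $\ell\in(0,1]$ put
$$\mu^\ell(t,x)=\int\mu_i(x+\ell\zeta)\phi(\zeta)\,d\zeta\in U,\qquad t\in[t_i,t_{i+1}).$$
Let $J^\ell(z)$ be the payoff of this feedback in the continuous-time problem (1).

**Theorem 2.** Under the assumptions of Theorem 1,
$$\int_Z\big(V_*(0,z)-J^\ell(z)\big)\,dz\le C\big(\ell+\mathcal E(Q)/\ell^2\big).$$
In particular, if $\mathcal E(Q)\le\varepsilon\le1$, then $\ell=\varepsilon^{1/3}$ gives the bound $C\varepsilon^{1/3}$.

The next theorem shows that the right-hand sides of (4) and (5) can be small. Part (a) is a local, quantitative form of Theorem 1 of Plaksin & Martyanov (2022) and uses their Q-function.

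**Theorem 3.** (a) Suppose that $\nabla V_*(t,\cdot)$ exists and is Lipschitz on $G_{2\rho}(t)$, uniformly in $t$. Then there are $M,\lambda$ such that, for all small $h$, some $Q\in\mathbb Q_M$ with $P_i=hr$ satisfies $s_i\le\lambda$ on $G_\rho(t_i)\times U$ for all $i$.

(b) For almost every $z$ the following holds. The optimal trajectory $x(\cdot)$ from $z$ is unique. Let $\xi(\cdot)$ be its costate, and suppose that, for almost every $t$, the map $\hat u(t,\cdot,\cdot)$ is $C^1$ near $(x(t),g^T\xi(t))$. Then the hypothesis of (a) holds when $Z$ is a small ball around $z$ and $\rho$ is small.

The condition on $\hat u$ holds if the optimal control is interior to $U$ for almost every $t$. For a box $U$ and diagonal $r$ it also allows saturation. It then suffices that each coordinate of the unclipped action $\frac12r^{-1}g^T\xi$ equals one of its bounds only on a null set of times.

The last theorem shows that the quadratic structure is responsible for Theorem 1. For a general Q-function, $V_i$ and $\delta_i$ are defined as in Section 3.

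**Theorem 4.** Let $n=m\ge2$, $T=1$, $f=q=\sigma=0$, $g=I$ and $r=I/2$, so that $V_*=0$. Let $U=B$ be the closed unit ball, $Z=\{|z|\le1/16\}$ and $\rho=1/16$. Let the data be uniform on the set in (3), and let $h\le1/8$. Each of the following occurs for a Q-function with $1$-Lipschitz $V_i$. Here $c_n>0$ depends only on $n$.

(a) Each $Q_i$ is the maximum of two functions quadratic in $u$, and $\delta=0$ on the data, but $V_0\ge3/16$ on $Z$. The greedy policy has payoff $-1/2$ from every $z\in Z$.

(b) The error on the whole space satisfies $h\sum_i\int_{\mathbb R^n}\int_U|\delta_i|\le Ch^{n+1}$, but $\int_ZV_0\ge c_n$.

(c) For any given $\theta\in[h,1/8]$, we have $Q\in\mathbb Q_1$, $P_i=hr$ and $\mathbb E|\delta|\le C\theta^nh^2$, but $\int_ZV_0\ge c_n\theta^{n+1}$.

Thus, for quadratic Q-functions with $d=0$, a mean absolute error $o(h^2)$ on the tube forces $\mathcal E(Q)\to0$, and an error $O(h^2)$ does not. For general Q-functions, neither zero error on the tube nor an error $O(h^{n+1})$ on the whole space suffices. Letting $h\to0$ and then $\theta\to0$ in (c) shows that the loss in (4) cannot be raised to a power above $1+1/n$. Hence $1$ is the best power valid in all dimensions.

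Theorems 1 and 2 are proved in Appendix A, and Theorems 3 and 4 in Appendix B.

## 5 Consequences for NAF algorithms

### 5.1 Reward-based and gradient-based BNAF

Here $d=0$. Taking $\lambda=0$ and $\lambda=1$ in (4) gives
$$\mathcal E(Q)\le C\Big(h+\min\big\{h^{-2}\,\mathbb E|\delta|,\ h^{-4}\,\mathbb E\delta^2\big\}\Big).$$
By (5), $\mathcal E(Q)\to0$ as soon as $\mathbb E\delta^2=o(h^4\log^2(1/h))$.

Suppose that the data satisfy (3) and are supported in a tube as in Theorem 3. For large enough $M$, the infimum of $\mathbb E\delta^2$ over the RB-BNAF functions in $\mathbb Q_M$ is then $O(h^4)$. So minimizing the ordinary squared loss over this family, to accuracy $O(h^4)$, gives asymptotically optimal values and averaged policies.

### 5.2 Learned curvature

For NAF and BNAF the term $d_i$ must be included in the loss. It can also be controlled by the architecture. If $P_i\succeq hr-\lambda h^2I$, then $(s-\lambda)_+\le|\delta|/h^2$, and (4) again gives $\mathcal E(Q)\le C(h+\mathbb E|\delta|/h^2)$.

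### 5.3 Finite data

Let $\mathcal F\subset\mathbb Q_M$ be a finite class with $s\le M/h$ almost surely, and draw $N$ independent transitions. With probability at least $1-\vartheta$, every $Q\in\mathcal F$ that has $s\le\lambda$ on all of them satisfies
$$\mathcal E(Q)\le C\Big(h+\frac{\log(|\mathcal F|/\vartheta)}{Nh}\Big).$$
Indeed, a function for which $\{s>\lambda\}$ has probability above $\varepsilon$ passes all $N$ tests with probability at most $e^{-N\varepsilon}$. A union bound and (4) give the claim.

### 5.4 Limitations

We do not prove that gradient descent reaches a small loss, and we do not bound the size of a class that contains a good Q-function. If the data also cover kinks of $V_*$, the bounds remain true but may be uninformative. Terminal rewards that are not $C^2$ are not covered. The sharp threshold is determined only for the mean absolute error, and not for the mean square. We do not know whether $d_i$ can be omitted from (2).

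## 6 Related works

The closest work is Plaksin & Martyanov (2022). Their passage from a uniform Bellman error to near-optimality is a telescoping argument that does not use the quadratic form of $Q$. By Theorem 4, no such argument can work for average errors on a tube.

Classical average-error bounds assume coverage of all policies (Munos & Szepesvári, 2008; Xie & Jiang, 2020). Pessimistic methods need coverage of only one (Jin et al., 2021; Xie et al., 2021). Duan & Wainwright (2024) dispense with pessimism under stability conditions, given an accurate pilot estimate. Theorem 1 needs no initial closeness to $V_*$. Haußmann et al. (2026) treat deterministic dynamics by smoothing. They assume a density floor in state and action and obtain the rate $N^{-1/(n+m+2)}$, which is optimal for their class of problems. Mou (2026) uses ellipticity of a diffusion, which is absent here.

For Hamilton–Jacobi–Bellman equations, Wang et al. (2022) show that stability under $L^p$ residuals can require $p$ of the order of the dimension. Bokanowski et al. (2026) obtain residual bounds for monotone finite-difference schemes. The nearest analytic result is the $L^1$ estimate of Lin & Tadmor (2001). It uses the residual on the whole domain and assumes that the approximation obeys the same one-sided second-derivative bound as the true solution. Our argument is local and uses the opposite bound. That bound is needed only on average and only in controlled directions, and it is derived from the loss.

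Several tools are adapted from earlier work. Lemma 3(a) is an integral form of the inequality of Glaeser (1963), and Lemma 3(b) follows the square-root estimate of Lions & Villani (1995). The logarithmic estimate along trajectories is in the spirit of Crippa & De Lellis (2008). Theorem 3(b) follows the classical use of Sard's theorem for characteristics (Fleming, 1969).

## A Appendix

Throughout, $h$ is small, and the constants in $C$ and $O(\cdot)$ may change from line to line. The sets $\Gamma(t)$ are Lipschitz in $t$ for the Hausdorff distance. Maps of the form $x\mapsto x+h\,v(x)$, with $v$ bounded and Lipschitz, are bi-Lipschitz and move points by $O(h)$. We change variables under such maps without further comment.

The function $H$ is convex in $p$, and $\hat u=\nabla_pH$ is Lipschitz. The function $E$ is Lipschitz in $(t,x,p)$ and convex in $u$. Omitting $(t,x)$, we have
$$r_0|u-\hat u(p)|^2\le E(p,u),\qquad E(p,u)\le2E(p',u)+C|p-p'|^2. \tag{6}$$
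The first inequality is strong concavity. The second follows from the first and from
$$E(p,u)\le E(p',u)+(p-p')\cdot(\hat u(p')-u)+C|p-p'|^2 .$$

We use the following standard facts (see Cannarsa & Sinestrari, 2004, Chapter 7).

* Optimal controls exist. The function $V_*$ is Lipschitz, and $V_*(t,\cdot)+C|\cdot|^2$ is convex, because $V_*(t,\cdot)$ is a supremum of payoffs that are uniformly bounded in $C^2$.
* Along an optimal trajectory, $u(t)=\hat u(t,x(t),g^T\xi(t))$, where the costate solves $\dot\xi=-(\partial_xF)^T\xi+\partial_xc$ with $\xi(T)=\nabla\sigma(x(T))$. The costate is uniformly Lipschitz. It equals $\nabla V_*(t,x(t))$ whenever this gradient exists.
* The equation $\partial_tV_*+f\cdot\nabla V_*+H(t,x,g^T\nabla V_*)=0$ holds at points of differentiability.

The pair $(x,\xi)$ solves a Lipschitz system. So the optimal trajectory $X(\cdot\,;t,x)$ is unique whenever $\nabla V_*(t,x)$ exists. Also, if $V_*$ is differentiable at almost every point of an admissible trajectory, then
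$$V_*(t,x(t))-V_*(t',x(t'))+\int_t^{t'}c=\int_t^{t'}E_* . \tag{7}$$
By Fubini's theorem, (7) applies to almost every trajectory of a flow of diffeomorphisms.

**Lemma 1.** Let $\Omega$ be a bounded set and $u_*=\hat u(t,x,g^T\nabla V_*)$.

(a) If $v:\mathbb R^n\to\mathbb R^n$ is $\frac12$-Lipschitz and $\|v\|_\infty\le1$, then
$$\int_\Omega|\nabla V_*(t,x+v(x))-\nabla V_*(t,x)|\,dx\le C_\Omega\|v\|_\infty .$$
Moreover, $\int_\Omega|\nabla V_*(t,x)-\nabla V_*(t',x)|^2dx\le C_\Omega|t-t'|$.

(b) For every $t$, $\operatorname{div}(gu_*)\ge-C$ in the sense of distributions. For $t\le t'$ and Borel $\varphi\ge0$,
$$\int\varphi(X(t';t,x))\,dx\le C\int\varphi .$$

(c) For every $\rho'>0$ there are $\rho''\in(0,\rho')$ and $c'>0$ with the following property. Every trajectory that starts at time $t$ from $x\in G_{\rho''}(t)$ and has payoff at least $V_*(t,x)-c'$ stays in $G_{\rho'}$.

**Proof.** Let $V^\varepsilon$ be the mollification of $V_*$ in $x$.

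(a) Since $\nabla^2V^\varepsilon\succeq-CI$ and $\nabla V^\varepsilon$ is bounded, $\nabla^2V^\varepsilon$ is bounded in $L^1_{\rm loc}$. Integrating it along the segments $[x,x+v(x)]$ and letting $\varepsilon\to0$ gives the first estimate. For $\varphi=V^\varepsilon(t,\cdot)-V^\varepsilon(t',\cdot)$ and a cutoff $\chi$,
$$\int\chi|\nabla\varphi|^2=-\int\varphi\operatorname{div}(\chi\nabla\varphi)\le C\|\varphi\|_\infty\le C|t-t'|,$$
which gives the second.

(c) A sequence of controls has a weakly convergent subsequence. Along it the trajectories converge uniformly and the payoff is upper semicontinuous, because $F$ is affine and $c$ is convex in $u$. Thus limits of trajectories whose regret tends to zero are optimal, and the graph of $\Gamma$ is compact. If (c) failed, we would obtain an optimal trajectory that starts on $\Gamma$ and leaves it. Preceding it by the initial part of an optimal trajectory from $Z$ gives an optimal trajectory from $Z$, a contradiction.

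(b) Let $\hat u^\varepsilon$ be the mollification of $\hat u$ in $(x,p)$, and put $u^\varepsilon=\hat u^\varepsilon(t,x,g^T\nabla V^\varepsilon)\in U$. The matrix $\partial_p\hat u^\varepsilon$ is bounded, symmetric and positive semidefinite. Hence
$$\operatorname{div}(gu^\varepsilon)=\operatorname{tr}\big(\partial_p\hat u^\varepsilon\,g^T\nabla^2V^\varepsilon g\big)+O(1)\ge-C .$$
Since $u^\varepsilon\to u_*$ almost everywhere, the first claim follows.

The flow $X^\varepsilon$ of the feedback $u^\varepsilon$ has Jacobian at least $e^{-CT}$, so it satisfies the second claim. By (7) and dominated convergence, its regret tends to zero in $L^1_{\rm loc}(dx)$, and hence almost everywhere along a subsequence. The compactness argument in (c) and uniqueness give $X^\varepsilon\to X$ for almost every $x$. Fatou's lemma proves the claim for indicators of open sets, and outer regularity extends it to all $\varphi$. ∎

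Put $w_i=V_i-V_*(t_i,\cdot)$, so that $w_k=0$, and
$$\tau=h(1+\mathbb Es),\qquad L=\mathbb E(s-\lambda)_+,\qquad \langle\varphi\rangle=h\sum_i\int_{G_{2\rho/3}(t_i)}\varphi_i .$$
We may assume $\mathbb Es<\infty$. For a given $i$, write $y_u(x)=x+hF(t_i,x,u)$ for $u\in\mathbb R^m$, and let $y_B$ be this map when $u$ is the centre of $B$. Let $\nabla_j$ denote the derivative along the $j$-th column of $g(t_i,\cdot)$.

The next lemma is the only place where the quadratic form of $Q$ is used.

**Lemma 2.** There are Lipschitz functions $W_i:\mathbb R^n\to\mathbb R$ and $p_i:\mathbb R^n\to\mathbb R^m$, Borel functions $\alpha_i,\beta_i\ge0$ and $S_i\ge1$, and a constant $\Lambda\ge1$ such that
$$\langle\alpha+\beta\rangle\le C\tau,\qquad\langle(S-\Lambda)_+\rangle\le CL,\qquad\langle S^2\rangle\le C(1+\mathbb Es^2), \tag{8}$$
and the following hold.

(a) $|W_i-w_{i+1}|\le Ch$ and $|p_i|\le C$. For each $j$, almost everywhere, $|\nabla_jW_i-p_{i,j}|\le Ch$ and $\nabla_jp_{i,j}\le CS_i$.

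(b) If an optimal trajectory passes through $(t_i,x)$ and $(t_{i+1},y)$, and $\nabla V_*(t_{i+1},y)$ exists, then
$$-h\big(\alpha_i(x)+\beta_i(y)\big)\le w_i(x)-w_{i+1}(y)\le Ch|p_i(y)|^2+h\big(\alpha_i(x)+\beta_i(y)\big).$$

(c) For $t\in[t_i,t_{i+1}]$, almost every $x$, and $y=y_B(x)$,
$$E_*(t,x,\mu_i(x))\le C|p_i(y)|^2+\alpha_i(x)+\beta_i(y)+C|\nabla V_*(t,x)-\nabla V_*(t_{i+1},y)|^2 .$$

**Proof.** Fix $i$, and write $g=g(t_i,\cdot)$, $V=V_{i+1}$ and $V^*=V_*(t_{i+1},\cdot)$.

*Step 1: averaging in the controlled directions.* Let $\eta$ be a smooth even probability density supported in the unit ball of $\mathbb R^m$. For Lipschitz $\varphi$ define
$$(\mathsf A\varphi,\ \mathsf D\varphi,\ \mathsf K\varphi)(y)=\int\varphi\big(y+hg(y)v\big)\,\big(\eta,\ -h^{-1}\nabla\eta,\ h^{-2}\nabla^2\eta\big)(v)\,dv .$$
Then $\mathsf A\varphi=\varphi+O(h)$ and $\mathsf D\varphi=O(1)$. For smooth $\varphi$,
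$$\nabla_j\big[\varphi(y+hg(y)v)\big]=h^{-1}\partial_{v_j}\big[\varphi(y+hg(y)v)\big]+O(h).$$
Integrating by parts in $v$ gives
$$\nabla_j\mathsf A\varphi=\mathsf D_j\varphi+O(h),\qquad\nabla_j\mathsf D_j\varphi=\mathsf K_{jj}\varphi+O(1). \tag{9}$$
The constants depend on $\varphi$ only through its Lipschitz constant. By approximation, (9) holds almost everywhere for Lipschitz $\varphi$. We set $W_i=\mathsf Aw_{i+1}$ and $p_i=\mathsf Dw_{i+1}$.

*Step 2: the quadratic fit extends beyond $B$.* Let $\Pi_x(u)=Q_i(x,u)+hc(t_i,x,u)$, a polynomial of degree at most two on $\mathbb R^m$. Let $\bar s(x)$ be the mean of $s_i(x,\cdot)$ over $B$. Fix a ball $B'$ containing the unit neighbourhood of $U$.

Choose a finite set $\mathcal A\ni0$, consisting of the points of a fine lattice in a large cube, such that the balls $B+a$, $a\in\mathcal A$, cover $B'$ and adjacent ones overlap in a ball. Put
$$x_a=x+hg(x)a,\qquad S^0(x)=1+\sum_{a\in\mathcal A}\bar s(x_a).$$
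We have $y_{u-a}(x_a)=y_u(x)+O(h^2)$, and $V$ is Lipschitz. So the polynomial $\Pi_{x_a}(\cdot-a)$ is within $Ch^2S^0(x)$ of the function $u\mapsto V(y_u(x))$ in $L^1(B+a)$. Two adjacent polynomials are therefore within $Ch^2S^0(x)$ of each other in $L^1$ of their overlap. All norms on polynomials of degree at most two are equivalent. Chaining from $a=0$, we obtain
$$\int_{B'}|V(y_u(x))-\Pi_x(u)|\,du\le Ch^2S^0(x). \tag{10}$$

Put $\kappa(x)=h^{-2}\|\nabla^2\Pi_x\|$. Let $u\in U$ and $y=y_u(x)+O(h^2)$. Then $y+hg(y)v=y_{u+v}(x)+O(h^2)$ for $|v|\le1$, so (10) gives
$$\begin{aligned}
\mathsf AV(y)&=\Pi_x(u)+O\big(h^2(\kappa+S^0)\big),\\
\mathsf DV(y)&=h^{-1}\nabla\Pi_x(u)+O(hS^0),\\
\mathsf KV(y)&=h^{-2}\nabla^2\Pi_x+O(S^0),
\end{aligned} \tag{11}$$
where $\kappa$ and $S^0$ are evaluated at $x$. Consequently, for all $u'\in U$,
$$\Pi_x(u')=\mathsf AV(y)+h\,\mathsf DV(y)\cdot(u'-u)+O\big(h^2(\kappa+S^0)\big). \tag{12}$$

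*Step 3: proof of (a) and (8).* Define
$$S_i=S^0\circ y_B^{-1},\qquad\alpha_i=Ch(\kappa+S^0),\qquad\beta_i=C\big(h^{-1}|\mathsf AV-V|+|\mathsf DV^*-g^T\nabla V^*|\big).$$
Since $\nabla^2\Pi_x=2(hr-P_i)\preceq2d_iI$, (11) gives $\mathsf K_{jj}V\le CS_i$. Semiconvexity gives $\mathsf K_{jj}V^*\ge-C$. With (9), this proves (a).

For $x\in G_{0.9\rho}(t_i)$ all points $x_a$ lie in $G_\rho(t_i)$. Thus (3) and Jensen's inequality give the last two bounds in (8), with $\Lambda=1+|\mathcal A|\lambda$. They also give $h\sum_i\int_{G_{0.9\rho}(t_i)}S^0\le C(1+\mathbb Es)$.

The eigenvalues of $h^{-2}\nabla^2\Pi_x$ are at most $2S^0$. By (11),
$$\kappa\circ y_B^{-1}\le CS_i-\operatorname{tr}\mathsf KV .$$
Multiply by a cutoff $\chi$ that equals $1$ on $G_{0.75\rho}(t_i)$ and is supported in $G_{0.8\rho}(t_i)$. By (9), integration by parts and $\mathsf DV=O(1)$, we have $\int\chi\operatorname{tr}\mathsf KV=O(1)$. Hence
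$$\int_{G_{0.7\rho}(t_i)}\kappa\le C\int_{G_{0.9\rho}(t_i)}S^0,$$
and so $\langle\alpha\rangle\le C\tau$.

For $u\in B$, (11) gives $|\mathsf AV-V|(y_u(x))\le|\delta_i(x,u)|+Ch^2(\kappa+S^0)$. Integrating in $x$ and $u$ bounds the first part of $\langle\beta\rangle$ by $C\tau$. For almost every $y$,
$$\mathsf DV^*(y)=\int g(y)^T\nabla V^*(y+hg(y)v)\,\eta(v)\,dv .$$
So Lemma 1(a) bounds the second part by $Ch$.

*Step 4: proof of (b) and (c).* In (b), $y=y_{\bar u}(x)+O(h^2)$, where $\bar u\in U$ is the mean of the optimal control over $[t_i,t_{i+1}]$. Put $\pi=\mathsf DV(y)$. Subtracting $hc$ in (12) and maximizing over $U$ gives
$$V_i(x)=\mathsf AV(y)+h\big(H(t_i,x,\pi)-\pi\cdot\bar u\big)+O\big(h^2(\kappa+S^0)\big).$$
Since $V_*(t_i,x)=V^*(y)-\int_{t_i}^{t_{i+1}}c$, it follows that
$$w_i(x)-w_{i+1}(y)=\int_{t_i}^{t_{i+1}}E(t,x(t),\pi,u(t))\,dt+(\mathsf AV-V)(y)+O\big(h^2(\kappa+S^0)\big).$$
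The integrand is nonnegative, which gives the lower bound. Further, $u(t)=\hat u(t,x(t),g^T\xi(t))$ and
$$\pi-g^T\xi(t)=p_i(y)+(\mathsf DV^*-g^T\nabla V^*)(y)+O(h).$$
The middle term is bounded, so its square is at most a constant times its norm. The upper bound now follows from (6).

For (c), take $y=y_B(x)$ and $\pi=\mathsf DV(y)$. Since $\mu_i(x)$ maximizes $\Pi_x-hc$, (12) gives $E(t_i,x,\pi,\mu_i(x))\le Ch(\kappa+S^0)$. Apply (6) with $p'=\pi$ and $p=g^T\nabla V_*(t,x)$. ∎

**Lemma 3.** Let $\Omega_0=G_{\rho_1}(t)$ and $\Omega=G_{3\rho_1}(t)$ for some $\rho_1>0$. Let $\nabla_b=b\cdot\nabla$, where $\|b\|_{C^1}\le C_0$. Let $W,p$ be real Lipschitz functions and let $S\ge1$. Suppose that, almost everywhere on $\Omega$,
$$|W|,\ |p|\le C_0,\qquad|\nabla_bW-p|\le C_0h,\qquad\nabla_bp\le C_0S .$$

(a) For every $\Lambda\ge1$ there are constants $K$ and $C$ such that
$$\int_{\Omega_0}(p^2-KW_+)_+\le C\Big(h+\int_\Omega W_-+\int_\Omega(S-\Lambda)_+\Big).$$

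(b) For every $\varepsilon\in(0,1]$,
$$\int_{\Omega_0}\frac{p^4}{(W_++\varepsilon)^2}\le C\int_\Omega S^2+C\varepsilon^{-3}\Big(h+\int_\Omega W_-\Big).$$

The constants do not depend on $t,h,\varepsilon,W,p,S$.

**Proof.** Let $0\le\chi\le1$ be a cutoff with bounded $C^2$ norm, equal to $1$ on $\Omega_0$ and supported in $G_{2\rho_1}(t)$.

(a) Replace $W$ by $W+(C_0+1)(1-\chi)$ and $p$ by $p-(C_0+1)\nabla_b\chi$. This changes nothing on $\Omega_0$ and does not increase $W_-$. The hypotheses persist with a larger constant $C_1$, and now $W\ge1$ near $\partial\Omega$. Put
$$Y=(p^2-KW)_+^{1/2},\qquad Y_0=(KW_-)^{1/2},\qquad\Phi=\tfrac13\operatorname{sign}(p)\,(Y^3-Y_0^3).$$
Then $\Phi$ is a $C^1$ function of $(W,p)$, with
$$\Phi_p=|p|Y,\qquad\Phi_W=-\tfrac K2\operatorname{sign}(p)(Y-Y_0),\qquad|\Phi|\le C_1|p|Y .$$
If $K\ge C_1^2$, then $\Phi$ vanishes near $\partial\Omega$, so $\int_\Omega\operatorname{div}(\Phi b)=0$. Expanding this identity gives
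$$\frac K2\int_\Omega|p|(Y-Y_0)\le C_2\Lambda\int_\Omega|p|Y+C_K\Big(h+\int_\Omega(S-\Lambda)_+\Big),$$
where $C_2$ does not depend on $K$. Taking also $K\ge4C_2\Lambda$, we get
$$\int_\Omega|p|Y\le2\int_\Omega|p|Y_0+C\Big(h+\int_\Omega(S-\Lambda)_+\Big).$$
Where $Y_0>0$ we have $|p|\le Y$, and so $2|p|Y_0\le\frac12|p|Y+2KW_-$. Absorb the first term on the left. Since $(p^2-KW_+)_+\le|p|Y$, part (a) follows.

(b) We return to the original $W$ and $p$. Put $\omega=1/(\max\{W,-\varepsilon\}+2\varepsilon)$ and $N=\chi^2p^2\omega$. Almost everywhere, $\nabla_b\omega=-\omega^2\,\mathbf 1_{W>-\varepsilon}\nabla_bW$. The identity $\int\operatorname{div}(\chi^4p^3\omega\,b)=0$ therefore gives
$$\int_{W>-\varepsilon}N^2\le C\int_\Omega NS+Ch\varepsilon^{-2}.$$
By Markov's inequality, $\int_{W\le-\varepsilon}N^2\le C\varepsilon^{-3}\int_\Omega W_-$. Add the two bounds, and use $CNS\le\frac12N^2+C^2S^2$ and $\omega\ge1/(2(W_++\varepsilon))$. ∎

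**Proof of Theorem 1.** By Lemma 1(c), choose $\rho_0<\rho_1<\rho/8$ so that optimal trajectories from $G_{4\rho_1}$ stay in $G_{\rho/2}$, and those from $G_{\rho_0}$ stay in $G_{\rho_1}$. Put $\rho_*=\rho_0/2$.

*Step 1: underestimation.* Fix $j$. For $x\in G_{4\rho_1}(t_j)$ put
$$x_i=X(t_i;t_j,x),\qquad R(x)=h\sum_{i=j}^{k-1}\big(\alpha_i(x_i)+\beta_i(x_{i+1})\big).$$
By Lemma 1(b), for almost every $x$ all the gradients $\nabla V_*(t_i,x_i)$ exist. By the same lemma and (8), $\int R\le C\tau$. Summing Lemma 2(b) gives $-R\le w_j\le R+C$. Hence
$$\int_{G_{4\rho_1}(t_j)}(w_j)_-\le C\tau,\qquad\int_{G_{4\rho_1}(t_j)}|w_j|\le C(1+\tau). \tag{13}$$
In particular $\mathcal E(Q)\le C(1+\tau)$. Up to a constant, $\tau$ is at most the right-hand side of each of (4) and (5). So we may assume $\tau\le1$. Since $w_j$ is Lipschitz, (13) then gives $|w_j|\le C$ on $G_{3\rho_1}(t_j)$. By Lemma 2(a), Lemma 3 applies at $t=t_{i+1}$ to $W_i$ and each component of $p_i$.

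Integrating Lemma 2(c), and using (8), (13) and Lemma 1(a), we also obtain
$$\mathcal E(Q)\le C\tau+\max_j\int_{G_{\rho_0}(t_j)}(w_j)_++Ch\sum_i\int_{G_{\rho_0}(t_{i+1})}|p_i|^2. \tag{14}$$

*Step 2: proof of (4).* By Lemma 3(a), (8) and (13), there are functions $\zeta_i\ge0$ with
$$|p_i|^2\le C(w_{i+1})_++\zeta_i\ \text{ on }G_{\rho_1}(t_{i+1}),\qquad h\sum_i\int_{G_{\rho_1}(t_{i+1})}\zeta_i\le C(\tau+L). \tag{15}$$
For $x\in G_{\rho_0}(t_j)$, insert (15) into Lemma 2(b). The discrete Gronwall inequality and $w_k=0$ give
$$(w_j(x))_+\le C\Big(R(x)+h\sum_{i\ge j}\zeta_i(x_{i+1})\Big).$$
By Lemma 1(b), the integral of the right-hand side is at most $C(\tau+L)$. By (15), the last term of (14) has the same bound. Since $\tau\le h(1+\lambda+L)$, (4) follows.

*Step 3: proof of (5).* Put $m_2=1+\mathbb Es^2$, $l=\log(1/h)$ and $\varepsilon=h^{1/4}$. We may assume $m_2\le l^2$, because $\mathcal E(Q)\le C$. Then $\tau\le2hl$, so $\varepsilon^{-3}\tau\le C$. For $N_i=|p_i|^2/((w_{i+1})_++\varepsilon)$, Lemma 3(b), (8) and (13) give
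$$h\sum_i\int_{G_{\rho_1}(t_{i+1})}N_i^2\le Cm_2 .$$
For $x\in G_{\rho_0}(t_j)$, the numbers $e_i=(w_i(x_i))_++\varepsilon$ satisfy $e_k=\varepsilon$ and, by Lemma 2(b),
$$e_i\le e_{i+1}\Big(1+ChN_i(x_{i+1})+h\big(\alpha_i(x_i)+\beta_i(x_{i+1})\big)/\varepsilon\Big).$$
Therefore
$$\log(e_j/\varepsilon)\le Ch\sum_{i\ge j}N_i(x_{i+1})+R(x)/\varepsilon .$$
If $w_j(x)>\sqrt\varepsilon$, the left-hand side exceeds $l/8$. Apply Chebyshev's inequality in $L^2$ to the first term on the right, and in $L^1$ to the second. With Lemma 1(b), this yields
$$\big|\{x\in G_{\rho_0}(t_j):w_j(x)>\sqrt\varepsilon\}\big|\le\frac{Cm_2}{l^2}+\frac{C\tau}{\varepsilon l}\le\frac{Cm_2}{l^2}.$$
Finally, on the sets in (14),
$$(w_j)_+\le\sqrt\varepsilon+C\,\mathbf 1_{w_j>\sqrt\varepsilon},\qquad|p_i|^2\le2\sqrt\varepsilon\,N_i+C\,\mathbf 1_{w_{i+1}>\sqrt\varepsilon}.$$
Since $\sqrt\varepsilon\le C/l^2$, (14) gives (5). ∎

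**Proof of Theorem 2.** Write $\mathcal E=\mathcal E(Q)$ and $G'(t)=G_{\rho_*/2}(t)$. Regret is bounded, so we may assume $\ell\le\rho_*/2$. Since $E$ is convex in $u$ and Lipschitz in $(x,p)$, Lemma 1(a) gives
$$\int_0^T\!\!\int_{G'(t)}E_*(t,x,\mu^\ell(t,x))\,dx\,dt\le\mathcal E+C\ell. \tag{16}$$

Let a superscript $\ell$ denote the same averaging applied to other functions. Since $g$ is Lipschitz and $u_*$ is bounded,
$$\operatorname{div}(g\,u_*^\ell)=\operatorname{div}\big((gu_*)^\ell\big)+O(1)\ge-C$$
by Lemma 1(b). Hence
$$\operatorname{div}F(t,x,\mu^\ell(t,x))\ge-C-\omega(t,x),\qquad\omega(t,x)=C\ell^{-n-1}\int_{|x'-x|\le\ell}|\mu_i(x')-u_*(t,x')|\,dx' .$$
By (6) and Jensen's inequality, $\int_0^T\int_{G'(t)}\omega^2\le C\mathcal E/\ell^2$.

Let $x(t;z)$ be the flow of $\mu^\ell$, which consists of diffeomorphisms. Let $T(z)$ be the first time at which the trajectory leaves $G'$ or $\int_0^t\omega(t',x(t';z))\,dt'$ reaches $1$. If neither happens, put $T(z)=T$. Before $T(z)$ the Jacobian of the flow is at least $e^{-CT-1}$. So, for $\varphi\ge0$,
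$$\int_Z\int_0^{T(z)}\varphi(t,x(t;z))\,dt\,dz\le C\int_0^T\!\!\int_{G'(t)}\varphi . \tag{17}$$
There are three kinds of initial states.

* If the integral of $\omega$ reaches $1$, then $\int_0^{T(z)}\omega^2\ge1/T$. By (17), these $z$ have measure at most $C\mathcal E/\ell^2$.
* If the trajectory leaves $G'$ at time $T(z)$, continue it optimally from that time. Lemma 1(c) and (7) give $\int_0^{T(z)}E_*\ge c'$. By (16) and (17), these $z$ have measure at most $C(\mathcal E+\ell)$.
* For almost every remaining $z$ the regret equals $\int_0^TE_*$. Its integral over these $z$ is at most $C(\mathcal E+\ell)$.

Adding the three contributions proves the theorem. ∎

## B Appendix

**Proof of Theorem 3.** (a) Take $Q_i(x,u)=V_*(t_i,x)-hE_*(t_i,x,u)$, with $\nabla V_*$ replaced by $0$ where it does not exist. Then $V_i=V_*(t_i,\cdot)$ and $P_i=hr$.

Let $x\in G_\rho(t_i)$. Along the optimal trajectory from $(t_i,x)$, the gradient $\nabla V_*$ equals the Lipschitz costate on $[t_i,t_{i+1}]$. With the hypothesis, this gives $\nabla V_*(t,x')=\nabla V_*(t_i,x)+O(h)$ for $t\in[t_i,t_{i+1}]$ and $|x'-x|\le Ch$. By the Hamilton–Jacobi–Bellman equation, $\partial_tV_*$ is also constant up to $O(h)$ on this set. Writing $p=g^T\nabla V_*(t_i,x)$, we get
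$$V_*(t_{i+1},x+hF)=V_*(t_i,x)+h\big(p\cdot u-H(t_i,x,p)\big)+O(h^2).$$
This says that $\delta_i=O(h^2)$.

(b) Let $(\chi_t(y),\xi_t(y))$ solve the system for the state and costate with terminal value $(y,\nabla\sigma(y))$. Every optimal trajectory has this form, and $\chi_t,\xi_t$ are uniformly Lipschitz in $y$. By the area formula, $\chi_0$ maps the points where its differential exists and is singular to a null set. Take $z$ outside this set such that $\nabla V_*(0,z)$ exists. The optimal trajectory from $z$ is unique. Let $y_0$ be its endpoint.

By assumption, for almost every $t$ the right-hand side of the system is $C^1$ near this solution. Dominated convergence and Gronwall's inequality give a continuous matrix function $\Psi$ with
$$\chi_t(y)-\chi_t(y')=\Psi(t)(y-y')+o(|y-y'|)\quad\text{as }y,y'\to y_0, \tag{18}$$
uniformly in $t$. By the choice of $z$, the matrix $\Psi(0)$ is invertible.

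By Lemma 1(c) with $Z=\{z\}$, optimal trajectories that start near $x(\cdot)$ end near $y_0$. Hence
$$X(t;0,z')=x(t)+\Psi(t)\Psi(0)^{-1}(z'-z)+o(|z'-z|).$$
If $\Psi(t)$ were singular, this map would send a ball of radius $\varepsilon$ into a set of volume $o(\varepsilon^n)$, contrary to Lemma 1(b). So all $\Psi(t)$ are invertible, and (18) gives $|y-y'|\le C|\chi_t(y)-\chi_t(y')|$ near $y_0$, uniformly in $t$.

At each point $(t,x')$ near the trajectory where $\nabla V_*$ exists, we have $x'=\chi_t(y)$ and $\nabla V_*(t,x')=\xi_t(y)$ for some $y$ near $y_0$. Thus $\nabla V_*(t,\cdot)$ is Lipschitz on a subset of full measure of a ball around $x(t)$, with radius and constant independent of $t$. It therefore exists and is Lipschitz on the whole ball. By Lemma 1(c), these balls contain $G_{2\rho}(t)$ when $Z$ and $\rho$ are small. ∎

**Proof of Theorem 4.** The optimal control is zero, so $G_\rho(t)=\{|x|<1/8\}$.

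(a) Let $x^1$ be the first coordinate of $x$. Put
$$v_i(x)=\big(x^1+(1-t_i)/2-1/4\big)_+,\qquad Q_i(x,u)=v_{i+1}(x+hu)-h|u|^2/2 .$$
Maximizing the two quadratic branches separately gives $V_i=v_i$ for $i<k$. Thus $\delta_i=0$ for $i<k-1$. Also $\delta_{k-1}=v_k(x+hu)=0$ when $|x|<1/8$. On $Z$ we have $V_0\ge3/16$. Where $v_i>0$ the greedy action is the first basis vector, and it increases $v$ by $h/2$ at each step. So this action is used throughout, and the payoff is $-1/2$.

For (b) and (c), put
$$\psi_i(x)=(\theta-t_i)/2-|x|,\qquad v_i=(\psi_i)_+ .$$
Then $v_k=0=\sigma$, the function $v_0$ is supported in $Z$, and $\int v_0$ is a positive multiple of $\theta^{n+1}$.

(b) Take $\theta=1/8$ and
$$Y_i(x,u)=v_{i+1}(x+hu)-h|u|^2/2,\qquad Q_i=Y_i+v_i-\max_uY_i .$$
Then $V_i=v_i$ and $\delta_i=v_i-\max_uY_i=O(h)$. For $|x|\ge h$,
$$\max_{|u|\le1}\big(-|x+hu|-h|u|^2/2\big)=-|x|+h/2,$$
so $\delta_i=0$ there. This gives the bound $Ch^{n+1}$.

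(c) Let $\mu_i(x)=-x/|x|$ if $v_i(x)>0$ and $x\ne0$, and let $\mu_i(x)=0$ otherwise. Put $Q_i=v_i-h|u-\mu_i|^2/2$. Then $V_i=v_i$, $P_i=hr$ and $|\delta_i|\le Ch$. There are three regions.

* If $\psi_i\le-2h$, then $\delta_i=0$.
* If $\psi_i\ge2h$ and $x\neq0$, then $\delta_i=|x+hu|-|x|-hu\cdot x/|x|$, which lies in $[0,h^2/(2|x|)]$. Since $n\ge2$, this region contributes at most $C\theta^nh^2$ to $\mathbb E|\delta|$.
* The region $|\psi_i|<2h$ has probability at most $Ch\theta^n$, so it also contributes at most $C\theta^nh^2$.

Hence $\mathbb E|\delta|\le C\theta^nh^2$. ∎
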